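# Rate-Optimal Priors for Differentially Private Posterior Sampling of Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

A single draw from a Dirichlet posterior is a Rényi differentially private (RDP) approximation of a normalized histogram. We determine, up to absolute constants, how much its accuracy can be improved by using any other prior and any temperature. Consider $N$ observations in $d$ bins under $(\lambda,\varepsilon)$-RDP with $\lambda\ge2$ and $\lambda\varepsilon\le2$, and put $n=N\sqrt{\varepsilon/\lambda}$. The smallest worst-case expected $\ell^2$-error of a posterior draw has order $d^{1/6}n^{-2/3}$ if $d\le n$, and order $\min\{1,n^{-1/2}\log^{1/4}(ed/n)\}$ if $d>n$. Dirichlet priors achieve only $\min\{1,d^{1/3}n^{-2/3}+d/n\}$. We attain the optimal rates with a logistic-normal prior in high dimension and a new prior, built from a permutohedron, in low dimension. For the $\ell^1$-error, a Dirichlet prior is already optimal, with rate $\min\{1,(d/n)^{2/3}\}$. We also find the optimal rates at each fixed temperature, including the untempered posterior.

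## 1 Introduction

A posterior sample is random, and its randomness can hide the contribution of an individual. For count data, Ponnoprat [Pon21] proved a closed-form RDP guarantee for one draw from $\mathrm{Dir}(r\mathbf x+\boldsymbol\alpha)$. Here $\mathbf x$ is the histogram, $\boldsymbol\alpha$ is the prior parameter, and $r$ is the inverse temperature. For $r=1$, that work also bounds the $\ell^2$-distance between the draw and $\mathbf x/N$. It suggests that the draw is worse than the Gaussian mechanism on large datasets and better in high dimension, and it leaves the trade-off between $r$ and $\boldsymbol\alpha$ open.

Conjugacy is convenient, but privacy does not require it. A curator could use a prior that is truncated, sparse, discrete or multimodal. We therefore ask how accurate a private posterior draw can be when both the prior and the temperature are chosen optimally.

### 1.1 Overview of our results

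Let $\lambda\ge 2$, $\lambda\varepsilon\le 2$ and $n=N\sqrt{\varepsilon/\lambda}$. The table gives the worst-case expected error of one $(\lambda,\varepsilon)$-RDP posterior draw at the best temperature. Each entry, once capped at $1$, is both an upper and a lower bound up to absolute constants.

| | Best Dirichlet prior | Best of all priors |
|---|---|---|
| $\ell^2$, $d\le n$ | $d^{1/3}n^{-2/3}+d/n$ | $d^{1/6}n^{-2/3}$ |
| $\ell^2$, $d>n$ | $1$ | $n^{-1/2}\log^{1/4}(ed/n)$ |
| $\ell^1$ | $(d/n)^{2/3}$ | $(d/n)^{2/3}$ |

**§3 Privacy.** Proposition 1 limits how fast the log-odds of any private posterior can respond to the data. Theorem 2 gives an RDP guarantee for the new prior. Its potential is almost flat in many directions, which keeps the bias small. We show that the likelihood supplies the missing curvature with high probability.

**§4 Utility.** Theorem 5 is our main result. It gives the optimal error at every temperature, and Corollary 6 derives the table. The lower bound also holds under $(\varepsilon,\delta)$-differential privacy when $\varepsilon+\delta\le1/32$, with $n=N(\varepsilon+\delta)$.

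### 1.2 Notations

Throughout, $d\ge2$ and $N\ge1$. We write $[d]=\{1,\dots,d\}$, $\mathbf e_i$ for the standard basis vectors, and $\mathbf 1_B$ for the indicator vector of $B\subset[d]$. For a vector $\mathbf v$, let $\mathbf v(B)=\sum_{i\in B}v_i$. The closed probability simplex is $S_d$, and $V=\{\mathbf v\in\mathbb R^d:\sum_iv_i=0\}$. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide absolute constants only.

## 2 Background and related work

### 2.1 Privacy models

A *histogram* is a vector $\mathbf x\in\mathbb Z^d_{\ge0}$ with sum $N$, and we write $\mathbf p=\mathbf x/N$. Two histograms are *neighboring* if their difference is $\mathbf e_i-\mathbf e_j$ for some $i\neq j$.

**Definition 2.1** ([DMNS06, DKM+06, Mir17]). Let a mechanism have output law $P_{\mathbf x}$ on input $\mathbf x$. It is $(\varepsilon,\delta)$-DP if $P_{\mathbf x}(G)\le e^\varepsilon P_{\mathbf x'}(G)+\delta$ for all neighbors and all events $G$. It is $(\lambda,\varepsilon)$-RDP if, for all neighbors,
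$$D_\lambda(P_{\mathbf x}\|P_{\mathbf x'}):=\frac1{\lambda-1}\log \mathbb E_{P_{\mathbf x'}}\Big[\Big(\frac{dP_{\mathbf x}}{dP_{\mathbf x'}}\Big)^{\lambda}\Big]\le\varepsilon .$$
The divergence is infinite if the density does not exist.

The divergence $D_\lambda$ is nondecreasing in $\lambda$ and dominates the KL-divergence. By Pinsker's inequality, RDP bounds the total variation distance between neighboring laws by $\sqrt{\varepsilon/2}$. Under $(\varepsilon,\delta)$-DP, this distance is at most $\varepsilon+\delta$.

### 2.2 Posterior sampling

Given a Borel measure $\pi$ on $S_d$ and $r>0$, *posterior sampling* releases one draw $\mathbf Y$ from
$$\pi_{\mathbf x}(d\mathbf y)\propto\prod_iy_i^{rx_i}\,\pi(d\mathbf y),\qquad 0^0:=1 .$$
We call $\pi$ a *prior* if the normalizing constant is positive and finite for every histogram. It may depend on all parameters of the problem, but not on $\mathbf x$.

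Rényi divergences between posteriors are determined by exponential moments of the log-likelihood ratio [GSC17, ZL26]. We use this fact in the following form.

**Lemma 1.** *Let $\pi$ be carried by the interior of $S_d$, let $\mathbf x'=\mathbf x+\mathbf e_i-\mathbf e_j$, and put $L=\log(y_i/y_j)$. If $D_\lambda(\pi_{\mathbf x'}\|\pi_{\mathbf x})$ is finite, then for some $t\in(0,\lambda)$,*
$$D_\lambda(\pi_{\mathbf x'}\|\pi_{\mathbf x})=\tfrac12\lambda r^2\,\mathrm{Var}_t(L),$$
*where $\mathrm{Var}_t$ is the variance under the law proportional to $e^{trL}\pi_{\mathbf x}$.*

*Proof.* Put $f(t)=\log\mathbb E_{\pi_{\mathbf x}}e^{trL}$. The divergence equals $(f(\lambda)-\lambda f(1))/(\lambda-1)$. This is $\lambda$ times the second divided difference of $f$ at $0,1,\lambda$, so it equals $\lambda f''(t)/2$ for some $t\in(0,\lambda)$. ∎

### 2.3 A variance inequality

**Lemma 2** (Brascamp–Lieb [BL76]). *Let $U:V\to\mathbb R$ be strongly convex with Lipschitz gradient, and let $\boldsymbol\theta$ have density proportional to $e^{-U}$. For $\mathbf u\in V$,*
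$$\mathrm{Var}\langle\mathbf u,\boldsymbol\theta\rangle\le\mathbb E\Big[\sup_{\mathbf v\in V\setminus\{0\}}\frac{\langle\mathbf u,\mathbf v\rangle^2}{\mathbf v^\top\nabla^2U(\boldsymbol\theta)\mathbf v}\Big].$$

The usual statement assumes $U\in C^2$. The version above follows by mollifying $U$: the Hessians converge almost everywhere, their inverses are uniformly bounded, and the densities have a common Gaussian majorant.

### 2.4 Related work

The inherent privacy of posterior sampling was developed in [WFS15, DNZ+17]. Geumlek, Song and Chaudhuri [GSC17] obtained RDP by tempering the likelihood or strengthening a conjugate prior. Gohari et al. [GWH+21] introduced the Dirichlet mechanism. The closest work to ours is [Pon21], whose model and $\ell^2$-loss we adopt. Recently, Zhou and Liu [ZL26] gave general RDP bounds that cover categorical likelihoods with arbitrary priors. Those bounds certify a given sampler, whereas we optimize the error over all samplers.

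Earlier negative results concern particular pure-DP samplers. Foulds et al. [FGWC16] show a loss of asymptotic efficiency, and Awan et al. [AKRS19] show that regular exponential mechanisms add noise of order $N^{-1/2}$. To our knowledge, the optimal error over all priors for this problem was not known, even for $d=2$.

The privacy of strongly log-concave posteriors is well understood [MASN16, GSC17, GLL22, ZL26], and Theorem 2(a) below is an instance of it. Logistic-normal laws are classical [AS80]. The potential of our new prior is a smoothed relative of the sorted-$\ell^1$ penalty [BvdBS+15]. Its gradient is a projection onto a permutohedron, which is also used for differentiable sorting [BTBD20]. One step of our lower bound uses Assouad's hypercube averaging [Ass83].

## 3 Main privacy results

### 3.1 Problem formulation

For $q\in\{1,2\}$, define
$$\mathrm{err}_q(\pi,r)=\max_{\mathbf x}\mathbb E_{\pi_{\mathbf x}}\|\mathbf Y-\mathbf p\|_q .$$
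Let $R_q(r)$ be its infimum over all priors for which posterior sampling is $(\lambda,\varepsilon)$-RDP. Let $R_q^{\rm Dir}(r)$ be the same infimum over the priors $\mathrm{Dir}(\boldsymbol\alpha)$, $\boldsymbol\alpha\in\mathbb R^d_{>0}$. We determine these quantities under the condition
$$\lambda\ge2,\qquad 0<\varepsilon\le1,\qquad\text{and either }\lambda\varepsilon\le2\text{ or }\varepsilon\le r.\tag{A}$$
For the untempered posterior $r=1$, this allows every $\lambda\ge2$ and $\varepsilon\le1$. The answers are expressed through
$$\rho=\frac\varepsilon\lambda,\qquad n=N\sqrt\rho,\qquad m=rN,\qquad a=\frac r{N\rho}=\frac m{n^2},\qquad\bar a=a\log(e+ad).\tag{1}$$

### 3.2 A private posterior moves slowly

The next proposition shows that changing the posterior log-odds by a large constant takes on the order of $r/\rho=aN$ observations, provided $r\gtrsim\varepsilon$.

**Proposition 1.** *Let $\pi$ be any prior. Let $\mathbf x'$ and $\mathbf x=\mathbf x'+s(\mathbf e_i-\mathbf e_j)$ be histograms with $s\ge1$ and $x_j\ge1$, and put $L=\log(y_i/y_j)$. Suppose that for some $u\in\mathbb R$ and $\gamma>0$,*
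$$\pi_{\mathbf x'}(L\le u)\ge\tfrac78,\qquad\pi_{\mathbf x}(L\ge u+\gamma)\ge\tfrac78 .$$

*(a) If posterior sampling is $(\lambda,\varepsilon)$-RDP with $\lambda\ge2$, then $r\gamma\le4\varepsilon+11\rho s$.*

*(b) If neighboring posteriors are within total variation distance $\tau\in(0,1/32]$, then $r\gamma\le64\tau+256\tau^2s$.*

The proof is in Appendix A.

### 3.3 Rényi differential privacy of the permutohedral prior

Parametrize the interior of $S_d$ by $\boldsymbol\theta\in V$, setting
$$y_i(\boldsymbol\theta)=e^{\theta_i-A(\boldsymbol\theta)},\qquad A(\boldsymbol\theta)=\log\sum_ie^{\theta_i}.$$
Put $F(k)=\log\binom dk$ and define
$$K=\{\mathbf g\in V:\ \mathbf g(S)\le F(|S|)\text{ for all }S\subset[d]\},\qquad\Phi(\boldsymbol\theta)=\max_{\mathbf g\in K}\Big(\langle\mathbf g,\boldsymbol\theta\rangle-\tfrac12\|\mathbf g\|_2^2\Big).$$
The function $\Phi$ is convex. Its gradient $\mathbf g(\boldsymbol\theta)$ is the Euclidean projection of $\boldsymbol\theta$ onto $K$, and is therefore $1$-Lipschitz.

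The polytope $K$ consists of the vectors majorized by the strictly decreasing sequence
$$w_k=F(k)-F(k-1)=\log\frac{d+1-k}k,\qquad k\in[d].$$
By Karamata's inequality, every $\mathbf g\in K$ satisfies
$$\|\mathbf g\|_2^2\le\sum_kw_k^2\le2\sum_k\log^2(d/k)\le2d\int_0^1\log^2u\,du=4d.\tag{2}$$

For $\kappa\ge0$ and $\nu>0$, let $\Pi_{\kappa,\nu}$ be the law of $\mathbf y(\boldsymbol\theta)$ when $\boldsymbol\theta\in V$ has density proportional to
$$\exp\Big(-\kappa\Phi(\boldsymbol\theta)-\frac\nu2\|\boldsymbol\theta\|_2^2\Big).$$
The prior $\Pi_{0,\nu}$ is logistic-normal. We call $\Pi_{\kappa,1}$ the *permutohedral prior*.

**Theorem 2.** *Let $\lambda>1$ and $r>0$.*

*(a) Posterior sampling with $\Pi_{0,\nu}$ is $(\lambda,\lambda r^2/\nu)$-RDP.*

*(b) If $\kappa\ge\max\{500,8\lambda r\}$, posterior sampling with $\Pi_{\kappa,1}$ is $(\lambda,37\lambda r^2/\kappa)$-RDP.*

The proof is in Appendix B. Part (b) has the same order as the guarantee of [Pon21] for $\mathrm{Dir}(\kappa,\dots,\kappa)$. In our coordinates that Dirichlet prior has potential $\kappa dA(\boldsymbol\theta)$, whose gradient reaches norm of order $\kappa d$. By (2), the gradient of $\kappa\Phi$ has norm at most $2\kappa\sqrt d$. This is the source of the gain in accuracy.

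## 4 Utility for private normalized histograms

We start with the error of the priors just defined.

**Lemma 3.** *For all $\kappa\ge0$ and $\nu,t>0$,*
$$\mathrm{err}_2(\Pi_{\kappa,\nu},r)\le\sqrt{\frac{1+\nu\log(1+dt)}m}+\frac{2\kappa\sqrt d+\nu/\sqrt t}m .$$

*Proof.* The posterior density of $\boldsymbol\theta$ is proportional to $e^{-U}$, where
$$\nabla U=m(\mathbf y-\mathbf p)+\kappa\mathbf g+\nu\boldsymbol\theta .$$
The bounded vector field $\mathbf y-\mathbf p$ on $V$ has divergence $1-\|\mathbf y\|_2^2\le1$. Integration by parts gives $\mathbb E\langle\nabla U,\mathbf y-\mathbf p\rangle\le1$, that is,
$$m\,\mathbb E\|\mathbf y-\mathbf p\|_2^2\le1+\kappa\,\mathbb E\langle\mathbf g,\mathbf p-\mathbf y\rangle+\nu\,\mathbb E\langle\boldsymbol\theta,\mathbf p-\mathbf y\rangle .\tag{3}$$

Since $\mathbf p-\mathbf y$ sums to zero, $\langle\boldsymbol\theta,\mathbf p-\mathbf y\rangle=\sum_i(p_i-y_i)\log(y_i/t)$. A term with $y_i\ge t$ is at most $|p_i-y_i|\sqrt{y_i/t}$. A term with $y_i<t$ is at most $y_i\log(1+t/y_i)$. The Cauchy–Schwarz and Jensen inequalities give
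$$\langle\boldsymbol\theta,\mathbf p-\mathbf y\rangle\le\|\mathbf p-\mathbf y\|_2/\sqrt t+\log(1+dt).$$
Insert this and (2) into (3). With $Z^2=\mathbb E\|\mathbf y-\mathbf p\|_2^2$, we obtain
$$mZ^2\le1+\nu\log(1+dt)+(2\kappa\sqrt d+\nu/\sqrt t)Z.$$
Solving for $Z$ proves the lemma. ∎

The following lower bound makes no assumption on the shape of the prior.

**Theorem 3.** *Let $\pi$ be any prior and $r>0$. Suppose that posterior sampling is either*

*(i) $(\lambda,\varepsilon)$-RDP, where (A) holds; or*

*(ii) $(\varepsilon,\delta)$-DP with $0<\varepsilon+\delta\le1/32$, in which case we put $\rho=(\varepsilon+\delta)^2$ in (1).*

*Then*
$$\mathrm{err}_2(\pi,r)\gtrsim\min\Big\{1,\ \frac1{\sqrt m}+\min\{\bar a\sqrt d,\sqrt{\bar a}\}\Big\},\qquad\mathrm{err}_1(\pi,r)\gtrsim\min\Big\{1,\ \sqrt{\frac dm}+ad\Big\}.$$

The proof is in Appendix C. The terms involving $m$ arise because a weak likelihood cannot separate nearby histograms. The terms involving $a$ arise at the boundary of the simplex. Filling an empty bin must change its log-odds substantially, and Proposition 1 says that this takes many observations.

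For Dirichlet priors, the $\ell^2$-error can be much larger.

**Proposition 4.** *Under (A),*
$$R_2^{\rm Dir}(r)\approx\min\Big\{1,\ \frac1{\sqrt m}+ad+\frac dn\Big\},\qquad R_1^{\rm Dir}(r)\lesssim\min\Big\{1,\ \sqrt{\frac dm}+ad\Big\}.$$

The proof is in Appendix D. We can now state the main result.

**Theorem 5.** *Under (A), for all $d\ge2$ and $N\ge1$,*
$$R_2(r)\approx\min\Big\{1,\ \frac1{\sqrt m}+\min\{\bar a\sqrt d,\sqrt{\bar a}\}\Big\},$$
$$R_1(r)\approx R_1^{\rm Dir}(r)\approx\min\Big\{1,\ \sqrt{\frac dm}+ad\Big\}.$$

*Proof.* In view of Theorem 3 and Proposition 4, only the upper bound on $R_2(r)$ remains. Errors never exceed $2$, so we may ignore the outer minimum. Note that $ma=r^2/\rho$.

The prior $\Pi_{0,ma}$ gives $(\lambda,\varepsilon)$-RDP by Theorem 2(a). By Lemma 3 with $t=a$, its error is at most $m^{-1/2}+2\sqrt{\bar a}$. This suffices if $ad\ge1$, since then $\sqrt{\bar a}\le\bar a\sqrt d$. It also suffices if $ad<1$ and $ma\le1$, since then $\bar a\le2/m$.

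Suppose now that $ad<1$ and $ma>1$, and take $\kappa=500ma$. Since $\sqrt\rho<r$, condition (A) gives $\varepsilon\le\max\{r,\sqrt{2\rho}\}\le\sqrt2\,r$. Hence $8\lambda r=8\varepsilon r/\rho\le\kappa$. By Theorem 2(b), the prior $\Pi_{\kappa,1}$ gives $(\lambda,\varepsilon)$-RDP. By Lemma 3 with $t=1/d$, its error is at most
$$\sqrt{2/m}+3\kappa\sqrt d/m\lesssim m^{-1/2}+a\sqrt d .$$
Finally, $a\sqrt d\le\min\{\bar a\sqrt d,\sqrt{\bar a}\}$ because $ad<1$. ∎

**Corollary 6.** *Let $\lambda\ge2$ and $0<\lambda\varepsilon\le2$. Then*
$$\inf_{r>0}R_2(r)\approx\begin{cases}d^{1/6}n^{-2/3},&d\le n,\\ \min\{1,\ n^{-1/2}\log^{1/4}(ed/n)\},&d>n,\end{cases}$$
$$\inf_{r>0}R_2^{\rm Dir}(r)\approx\min\{1,\ d^{1/3}n^{-2/3}+d/n\},$$
$$\inf_{r>0}R_1(r)\approx\inf_{r>0}R_1^{\rm Dir}(r)\approx\min\{1,(d/n)^{2/3}\}.$$

*Proof.* Condition (A) holds for every $r$, and $a=m/n^2$. Each rate contains one term decreasing in $m$ and one increasing in $m$. It therefore suffices to find an $m$ at which these two terms are comparable.

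For $R_1$, and for $R_2$ with $d\le n$, take $m=n^{4/3}d^{-1/3}$, so that $ad=(d/n)^{2/3}$. For $R_2^{\rm Dir}$, take $m=(n^2/d)^{2/3}$. For $R_2$ with $d>n$, put $\Lambda=\log(ed/n)$ and take $m=n/\sqrt\Lambda$. Then $\sqrt{d/n}\le ad\le d/n$, so $\bar a\approx\sqrt\Lambda/n=1/m$. ∎

We discuss the consequences in four settings.

**Large dataset: $d\le n$.** Adding independent Gaussian noise of variance $1/n^2$ to each $p_i$ is $(\lambda,\varepsilon)$-RDP and has $\ell^2$-error at most $\sqrt d/n$. Under the assumptions of Corollary 6, every posterior sampler is worse by a factor $\gtrsim(n/d)^{1/3}$. For a single proportion ($d=2$), the best posterior draw has error of order $n^{-2/3}$, against $n^{-1}$ for noise addition.

**High-dimensional data: $d>n$.** Here every private Dirichlet sampler has worst-case error of constant order. Its advantage over unprojected Gaussian noise, observed in [Pon21], thus does not make it accurate in the worst case. A logistic-normal draw, however, matches the bound $O(n^{-1/2}\log^{1/4}d)$ of Gaussian noise followed by projection onto the simplex [NTZ13].

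**The untempered posterior.** Fix $\lambda\ge2$ and $\varepsilon\le1$, and take $r=1$. The best Dirichlet prior has $\ell^2$-error $O(N^{-1/2})$ exactly when $d=O(\sqrt N)$, while the best prior does so exactly when $d=O(N)$. The error of the best Dirichlet prior tends to zero exactly when $d=o(N)$. For the best prior the condition is $\log d=o(N)$.

**Approximate differential privacy.** Let $0<\varepsilon+\delta\le1/32$. By Theorem 3(ii), the lower bounds on $\inf_rR_2$ and $\inf_rR_1$ in Corollary 6 also hold for all $(\varepsilon,\delta)$-DP posterior samplers, with $n=N(\varepsilon+\delta)$. They are tight for $(0,\delta)$-DP, since this is implied by $(2,2\delta^2)$-RDP.

## 5 Conclusion

Under condition (A), we have determined the accuracy of private posterior sampling for histograms up to absolute constants. The Dirichlet prior is rate-optimal in $\ell^1$. In $\ell^2$ it can be improved by a polynomial factor in the dimension, and the logistic-normal and permutohedral priors together achieve all of the possible improvement.

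**Limitations.** The lower bounds concern the posterior draw itself, on a worst-case histogram. They do not apply to post-processed draws or to posteriors computed from noisy counts. We assume exact sampling and have not optimized the constants. We do not determine the rates when both $\lambda\varepsilon>2$ and $r<\varepsilon$, or under pure DP.

## References

[AKRS19] J. Awan, A. Kenney, M. Reimherr, A. Slavković. Benefits and pitfalls of the exponential mechanism with applications to Hilbert spaces and functional PCA. ICML, 2019.

[AS80] J. Aitchison, S. M. Shen. Logistic-normal distributions: some properties and uses. Biometrika 67, 1980.

[Ass83] P. Assouad. Deux remarques sur l'estimation. C. R. Acad. Sci. Paris 296, 1983.

[BL76] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 1976.

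[BTBD20] M. Blondel, O. Teboul, Q. Berthet, J. Djolonga. Fast differentiable sorting and ranking. ICML, 2020.

[BvdBS+15] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E. Candès. SLOPE—adaptive variable selection via convex optimization. Ann. Appl. Stat. 9, 2015.

[DKM+06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT, 2006.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[DNZ+17] C. Dimitrakakis, B. Nelson, Z. Zhang, A. Mitrokotsa, B. Rubinstein. Differential privacy for Bayesian inference through posterior sampling. JMLR 18, 2017.

[FGWC16] J. Foulds, J. Geumlek, M. Welling, K. Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. UAI, 2016.

[GLL22] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

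[GSC17] J. Geumlek, S. Song, K. Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. NeurIPS, 2017.

[GWH+21] P. Gohari, B. Wu, C. Hawkins, M. Hale, U. Topcu. Differential privacy on the unit simplex via the Dirichlet mechanism. IEEE Trans. Inf. Forensics Secur. 16, 2021.

[MASN16] K. Minami, H. Arai, I. Sato, H. Nakagawa. Differential privacy without sensitivity. NeurIPS, 2016.

[Mir17] I. Mironov. Rényi differential privacy. CSF, 2017.

[NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.

[Pon21] D. Ponnoprat. Differential privacy of Dirichlet posterior sampling. Preprint, 2021.

[WFS15] Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

[ZL26] R. Zhou, F. Liu. On inherent privacy of posterior sampling: a unified Rényi-divergence framework. arXiv:2610.19573, 2026.

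## A Proof of Proposition 1

For $t=0,\dots,s$, let $P_t$ be the posterior at $\mathbf x'+t(\mathbf e_i-\mathbf e_j)$. Bin $j$ is nonempty along this path, so $L\in[-\infty,\infty)$ is defined almost surely. For $t<s$ we have $dP_{t+1}/dP_t=e^{rL-c_t}$ with a constant $c_t$.

**(a)** RDP implies $P_0\ll P_1$, so $L$ is finite almost surely. Put $f(t)=\log\mathbb E_{P_0}e^{trL}$ and $\ell=\lfloor\lambda\rfloor\ge2$. RDP at the two ends of the path shows that $f$ is finite on $[-1,s-1+\ell]$. Since $f$ is convex, the increments $c_t=f(t+1)-f(t)$ are nondecreasing throughout this range. For $0\le t<s$,
$$\varepsilon\ge D_\ell(P_{t+1}\|P_t)=\frac1{\ell-1}\sum_{v=1}^{\ell-1}(c_{t+v}-c_t).$$

Let $q=\lfloor\lambda/2\rfloor\ge\lambda/4$. At least half of these nonnegative terms have $v\ge q$, so $c_{t+q}-c_t\le2\varepsilon$. Iterating gives
$$c_s-c_0\le2\varepsilon\lceil s/q\rceil\le2\varepsilon+8\rho s.$$
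Moreover, $f'(s)\le c_s$ and $c_0-f'(0)=D_{\rm KL}(P_0\|P_1)\le\varepsilon$. Therefore
$$r(\mathbb E_{P_s}L-\mathbb E_{P_0}L)=f'(s)-f'(0)\le3\varepsilon+8\rho s .$$

The density $dP_s/dP_0$ is increasing in $L$, so $P_s(L>v)\ge P_0(L>v)$ for all real $v$. For $v\in[u,u+\gamma)$ the difference is at least $3/4$. Integrating over $v$ gives $\mathbb E_{P_s}L-\mathbb E_{P_0}L\ge3\gamma/4$, which proves (a).

**(b)** For $t<s$ we have $\mathbb E_{P_t}|e^{rL-c_t}-1|\le2\tau$. By Markov's inequality, $|e^{rL-c_t}-1|\le16\tau\le1/2$ with probability at least $7/8$. Hence
$$P_t(rL\in I_t)\ge\tfrac78,\qquad I_t=[c_t-32\tau,\ c_t+32\tau].$$

Let $q=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$. If $|t-t'|\le q$, then $P_t$ and $P_{t'}$ are within total variation distance $1/2$, so $P_{t'}(rL\in I_t)\ge3/8$.

Consider the $\lceil s/q\rceil$ intervals $I_0,I_q,I_{2q},\dots$ with index below $s$. Since $3/8+7/8>1$, consecutive intervals intersect. For the same reason the first meets $(-\infty,ru]$ and the last meets $[r(u+\gamma),\infty)$. Thus $r\gamma\le64\tau\lceil s/q\rceil\le64\tau+256\tau^2s$. ∎

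## B Proof of Theorem 2

Here $L=\theta_i-\theta_j$ has all exponential moments, so Lemma 1 applies. Its tilted law has density proportional to $e^{-U}$ on $V$, where
$$U(\boldsymbol\theta)=mA(\boldsymbol\theta)-\langle\mathbf z,\boldsymbol\theta\rangle+\kappa\Phi(\boldsymbol\theta)+\frac\nu2\|\boldsymbol\theta\|_2^2,\qquad\mathbf z=r\mathbf x+tr(\mathbf e_i-\mathbf e_j).$$
The entries of $\mathbf z$ sum to $m$, and $\mathbf z(B)\ge-\lambda r$ for every $B\subset[d]$.

Since $\nabla^2U\succeq\nu I$, Lemma 2 gives $\mathrm{Var}(\theta_i-\theta_j)\le2/\nu$. This proves (a). For (b), take $\nu=1$. It suffices to prove
$$\mathrm{Var}(\theta_i-\theta_j)\le74/\kappa.\tag{4}$$
We will use the bounds
$$F(k)\ge k\log\frac dk\ge\frac{k(d-k)}d,\qquad F(k)\ge\log d>\frac12,\qquad1\le k<d.\tag{5}$$

**Step 1: tight sets.** Write $\mathbf g=\mathbf g(\boldsymbol\theta)$. Call a nonempty proper subset $S\subset[d]$ *tight at $\boldsymbol\theta$* if $\mathbf g(S)=F(|S|)$.

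Let $S$ be tight, with size $k$ and complement $B$, and let $l\in S$ and $l'\in B$. The constraints for $S\setminus\{l\}$ and $S\cup\{l'\}$ give
$$g_l\ge w_k>w_{k+1}\ge g_{l'}.$$
Thus $S$ indexes the $k$ largest entries of $\mathbf g$, and the tight sets are nested.

Swapping $g_l$ and $g_{l'}$ gives a point $\mathbf g'\in K$. The projection inequality $\langle\boldsymbol\theta-\mathbf g,\mathbf g'-\mathbf g\rangle\le0$ then yields
$$\theta_l-\theta_{l'}\ge g_l-g_{l'}>0.\tag{6}$$
In particular, $B$ indexes the smallest entries of $\boldsymbol\theta\in V$, so $\boldsymbol\theta(B)\le0$.

For $T\subset B$ we have $\mathbf g(T)\le F(k+|T|)-F(k)$, with equality at $T=B$. Hence $(g_{l'})_{l'\in B}$ is majorized by $(w_{k+1},\dots,w_d)$. By (6), Karamata's inequality and (5), every $l\in S$ satisfies
$$\frac{\mathbf y(B)}{y_l}\le e^{-w_k}\sum_{b=k+1}^de^{w_b}=\frac k{d+1-k}\sum_{b=k+1}^d\frac{d+1-b}b\le k\log\frac dk\le F(k).\tag{7}$$

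**Step 2: the complement of a tight set is rarely light.** Fix a nonempty proper subset $S$, with size $k$ and complement $B$. Write $F=F(k)$ and define
$$\Omega_S=\{\boldsymbol\theta:\ S\text{ is tight at }\boldsymbol\theta\text{ and }m\,\mathbf y(B)<\kappa F/4\}.$$
Let $\mathbf v$ be the projection of $\mathbf 1_B$ onto $V$. By (5), $\|\mathbf v\|_2^2=k(d-k)/d\le F$. For $\boldsymbol\theta\in\Omega_S$ and $0\le u\le1/8$, put $\boldsymbol\theta_u=\boldsymbol\theta+u\mathbf v$. Then
$$\frac d{du}U(\boldsymbol\theta_u)=m\,\mathbf y(\boldsymbol\theta_u)(B)-\mathbf z(B)+\kappa\,\mathbf g(\boldsymbol\theta_u)(B)+\boldsymbol\theta_u(B).$$
We bound the four terms in order.

- The first is at most $e^um\,\mathbf y(\boldsymbol\theta)(B)\le e^{1/8}\kappa F/4$.
- The second is at most $\lambda r\le\kappa/8\le\kappa F/4$.
- The third is at most $\kappa(-F+uF)$, since $\mathbf g(\boldsymbol\theta)(B)=-F$ and $\mathbf g$ is $1$-Lipschitz.
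- The fourth is at most $uF\le\kappa F/8$, since $\boldsymbol\theta(B)\le0$.

Their sum is at most $\kappa F(e^{1/8}/4-1/2)\le-\kappa F/5$. Therefore $U(\boldsymbol\theta+\mathbf v/8)\le U(\boldsymbol\theta)-\kappa F/40$ on $\Omega_S$. Translations preserve volume, so
$$\mathbb P(\Omega_S)\le e^{-\kappa F/40}\,\mathbb P(\Omega_S+\mathbf v/8)\le\binom dk^{-\kappa/40}.$$
Let $\Omega=\bigcup_S\Omega_S$. Since $\kappa\ge500$,
$$\mathbb P(\Omega)\le\sum_{k=1}^{d-1}\binom dk^{1-\kappa/40}\le d^{\,2-\kappa/40}\le2^{\,2-\kappa/40}\le\frac1\kappa.\tag{8}$$

**Step 3: curvature outside $\Omega$.** Take $\boldsymbol\theta\notin\Omega$ at which $\nabla^2\Phi$ exists. Let $S$ be the largest tight set, or $S=\emptyset$ if there is none, and let $B$ be its complement.

Suppose $\mathbf v\in V$ is supported on $B$. All tight sets lie in $S$, so $\mathbf g+u\mathbf v\in K$ for small $|u|$. It follows that $\langle\boldsymbol\theta-\mathbf g,\mathbf v\rangle=0$. The projection inequality then shows that $\mathbf g(\boldsymbol\theta+u\mathbf v)=\mathbf g+u\mathbf v$. Thus the symmetric positive semidefinite matrix $\nabla^2\Phi$ acts as the identity on the subspace of such $\mathbf v$, and dominates the orthogonal projection onto it.

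Now let $\mathbf v\in V$ be arbitrary, and put $\bar v=\langle\mathbf y,\mathbf v\rangle$ and $H=\mathbf v^\top\nabla^2U\mathbf v$. We have
$$H\ge m\sum_ly_l(v_l-\bar v)^2+\frac\kappa2\max_{l,l'\in B}(v_l-v_{l'})^2.\tag{9}$$
If $S=\emptyset$, this gives $(v_i-v_j)^2\le2H/\kappa$.

Otherwise $m\,\mathbf y(B)\ge\kappa F(|S|)/4$, because $\boldsymbol\theta\notin\Omega_S$. By (7), each $l\in S$ has $my_l\ge\kappa/4$, and so $|v_l-\bar v|\le2\sqrt{H/\kappa}$. Also $m\,\mathbf y(B)\ge\kappa/8$, so some $l'\in B$ has $|v_{l'}-\bar v|\le\sqrt{8H/\kappa}$. The last term of (9) then gives
$$|v_l-\bar v|\le(\sqrt2+\sqrt8)\sqrt{H/\kappa}=\sqrt{18H/\kappa}\qquad\text{for all }l\in B.$$
In every case, $(v_i-v_j)^2\le72H/\kappa$.

**Step 4: conclusion.** On $\Omega$ we still have $(v_i-v_j)^2\le2\|\mathbf v\|_2^2\le2H$. Lemma 2 and (8) give
$$\mathrm{Var}(\theta_i-\theta_j)\le72/\kappa+2\,\mathbb P(\Omega)\le74/\kappa,$$
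which is (4). ∎

## C Proof of Theorem 3

Define
$$W_k=\max_{\mathbf x}\ \max_{|T|=k}\ \sum_{i\in T}\mathbb E_{\pi_{\mathbf x}}|Y_i-p_i| .$$
Then $W_k$ is nondecreasing in $k$ and $W_k/k$ is nonincreasing. Also $W_k\le\mathrm{err}_1$ and $W_k\le\sqrt k\,\mathrm{err}_2$. We will prove
$$W_k\gtrsim\min\{1,\ \sqrt{k/m}+k\bar a\},\qquad1\le k\le d/2.\tag{10}$$

This implies the theorem. For $\mathrm{err}_1$, take $k=\lfloor d/2\rfloor$. For $\mathrm{err}_2$, the choice $k=1$ gives the term $m^{-1/2}$ and settles the case $\bar a\ge1$. If $\bar a<1$, the choice $k=\min\{\lfloor d/2\rfloor,\lfloor1/\bar a\rfloor\}$ gives $\mathrm{err}_2\gtrsim\bar a\sqrt k\gtrsim\min\{\bar a\sqrt d,\sqrt{\bar a}\}$.

Inequality (10) follows from the next two lemmas, both under the hypotheses of Theorem 3.

**Lemma 4.** *For $1\le k\le d/2$, we have $W_k\gtrsim\min\{1,\sqrt{k/m}+k/N\}$.*

*Proof.* Neighboring posteriors are within total variation distance $3/4$. Comparing two neighbors that differ in bin $1$ gives $2W_1\ge1/(4N)$. This settles $N<16$. For $N\ge16$, the case $k>N/16$ follows by monotonicity from the case $k=\lfloor N/16\rfloor$. So assume $k\le N/16$, and put
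$$s=\lfloor32NW_k/k\rfloor+1,\qquad h=s/N>32W_k/k.$$
If $s\ge2$, then $W_k\ge kh/64$. If $kh>1/16$, then $s\ge2$ and we are done. So assume $kh\le1/16$.

Let $\mathbf x^0$ spread the observations as evenly as possible over the first $2k$ bins, so that $p_i^0\ge7/(16k)$ for $i\le2k$. For $\boldsymbol\sigma\in\{0,1\}^k$, define the histogram
$$\mathbf x^{\boldsymbol\sigma}=\mathbf x^0+s\sum_{l=1}^k\sigma_l(\mathbf e_{2l-1}-\mathbf e_{2l}).$$
At each of these histograms, the expected total error in the first $2k$ bins is at most $W_{2k}\le2W_k$. Averaging over the edges of the cube gives two histograms $\mathbf x,\mathbf x'$ that differ in only one pair of bins $i,j$, and each has expected error at most $4W_k/k$ in that pair.

Let $G=\{\mathbf y:|y_i-p_i|+|y_j-p_j|<h\}$, and define $G'$ in the same way from $\mathbf p'$. These sets are disjoint. Markov's inequality gives $\pi_{\mathbf x}(G)>7/8$ and $\pi_{\mathbf x'}(G')>7/8$. The two posteriors are therefore at total variation distance greater than $3/4$. This forces $s\ge2$, and hence $W_k\gtrsim kh\ge k/N$.

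On $G\cup G'$, the coordinates $y_i,y_j$ are within $2h$ of $p_i^0,p_j^0$, and so are at least $5/(16k)$. Thus $L=\log(y_i/y_j)$ varies by at most $26kh$ on this set. The density $d\pi_{\mathbf x}/d\pi_{\mathbf x'}$ is proportional to $e^{\pm mhL}$, so
$$49\le\frac{\pi_{\mathbf x}(G)\,\pi_{\mathbf x'}(G')}{\pi_{\mathbf x'}(G)\,\pi_{\mathbf x}(G')}\le\exp(26mkh^2).$$
This gives $kh\gtrsim\sqrt{k/m}$. ∎

**Lemma 5.** *For $1\le k\le d/2$, we have $W_k\gtrsim\min\{1,k\bar a\}$.*

*Proof.* Condition (A) gives $\varepsilon\le\max\{r,\sqrt{2\rho}\}$. In case (ii) we may take $\tau=\sqrt\rho$. Since $\sqrt\rho/r=1/(an)$, the conclusion of Proposition 1 implies, in both cases,
$$\gamma\le C\Big(1+\frac{s/N+1/n}a\Big)\tag{11}$$
for an absolute constant $C\ge1$.

Fix an absolute constant $c\in(0,1/8]$ with $c\log(e/c)\le1/(16C)$. Fix an absolute constant $M\ge256$ so large that
$$\log\max\{M/128,\ v/256\}\ge\max\{2C,\ \tfrac12\log(e+v)\}\qquad\text{for all }v\ge0.\tag{12}$$
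Put $h=c\min\{1/k,\bar a\}$. We must show $W_k\gtrsim kh$. If $h<1/N$, this follows from Lemma 4. We may therefore assume that $h\ge1/N$ and $W_k<kh/M$.

*Finding a bin whose log-odds move.* Let $s=\lceil Nh\rceil$, so that $h\le s/N\le2h$ and $ks\le N/4$. For $T\subset[d-1]$ with $|T|\le k$, let $\mathbf x^T$ place $s$ observations in each bin of $T$ and all the others in bin $d$.

Choose $T$ uniformly among the $k$-subsets of $[d-1]$, choose $i$ uniformly in $T$, and put $T'=T\setminus\{i\}$. Given $T'$, the index $i$ is uniform among $d-k\ge\max\{k,d/2\}$ empty bins of $\mathbf x^{T'}$. On average over $(T,i)$ we therefore have
$$\mathbb E_{\pi_{\mathbf x^T}}|Y_i-s/N|\le\frac hM,\qquad\mathbb E_{\pi_{\mathbf x^{T'}}}Y_i\le b:=\min\Big\{\frac hM,\frac2d\Big\}.$$
Bin $d$ holds at least three quarters of the observations, and $W_1\le W_k\le1/M$. By Markov's inequality, the average of
$$\pi_{\mathbf x^T}(y_i<h/2)+\pi_{\mathbf x^{T'}}(y_i>32b)+\pi_{\mathbf x^{T'}}(y_d<1/2)$$
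is at most $2/M+1/32+4/M<1/8$. Fix $(T,i)$ for which this sum is below $1/8$.

With probability at least $7/8$ in each case, $L=\log(y_i/y_d)$ is at least $\log(h/2)$ under $\pi_{\mathbf x^T}$ and at most $\log(64b)$ under $\pi_{\mathbf x^{T'}}$. Hence (11) holds with
$$\gamma=\log\frac h{128b}=\log\max\{M/128,\ hd/256\}.$$
Together with (12) and $s/N\le2h$, this gives
$$X:=a\log(e+hd)\le8Ch+4C/n.\tag{13}$$

*Using the choice of $h$.* If $h\le ca$, then $X\ge h/c$. Otherwise
$$X\ge a\log(e+cad)\ge\frac{\bar a}{\log(e/c)}\ge\frac h{c\log(e/c)}.$$
In both cases $X\ge16Ch$, so (13) gives $X\le8C/n$. Consequently $a\le8C/n$ and $h\le1/n$, and hence $mh=an^2h\le8C$. Lemma 4 now yields
$$W_k\gtrsim\min\{1,\sqrt{k/m}\}\gtrsim\sqrt{kh}\ge kh .\qquad∎$$

## D Proof of Proposition 4

Write $\alpha_0=\sum_i\alpha_i$. The trigamma function $\psi'(u)=\sum_{l\ge0}(u+l)^{-2}$ is decreasing and satisfies
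$$\max\{1/u,1/u^2\}\le\psi'(u)\le1/u+1/u^2.$$
Under $\mathrm{Dir}(\mathbf u)$, the variance of $\log(Y_i/Y_j)$ is $\psi'(u_i)+\psi'(u_j)$.

**Upper bounds.** Take every $\alpha_i$ equal to $\alpha=\lambda r+2r^2/\rho+2r/\sqrt\rho$. By Lemma 1, or by [Pon21, Corollary 3], the divergence between neighbors is at most $\lambda r^2\psi'(\alpha-\lambda r)\le\varepsilon$. Condition (A) gives
$$\lambda r=\varepsilon r/\rho\le\max\{r^2/\rho,\ \sqrt2\,r/\sqrt\rho\},$$
so $\alpha/m\lesssim a+1/n$.

The posterior mean $\boldsymbol\mu$ satisfies $\|\boldsymbol\mu-\mathbf p\|_1\le2d\alpha/m$, and $\mathrm{Var}(Y_i)\le\mu_i/m$. Hence
$$\mathrm{err}_2\lesssim m^{-1/2}+ad+d/n,\qquad\mathrm{err}_1\lesssim\sqrt{d/m}+ad+d/n .$$
Both errors are also at most $2$. If $ad\le1$, then $d/n=\sqrt{ad}\,\sqrt{d/m}\le\sqrt{d/m}$. The term $d/n$ can therefore be dropped from the capped $\ell^1$ bound.

**Lower bound.** Let $\mathrm{Dir}(\boldsymbol\alpha)$ give $(\lambda,\varepsilon)$-RDP. Let $\alpha_i$ be its smallest parameter and take $j\ne i$. Consider the divergence of the posterior at $N\mathbf e_j$ from the posterior at $(N-1)\mathbf e_j+\mathbf e_i$.

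The tilted laws in Lemma 1 are Dirichlet with $i$-th parameter $\alpha_i+r-tr$. Finiteness of the divergence requires $\alpha_i>(\lambda-1)r\ge r$, so this parameter is at most $2\alpha_i$. Lemma 1 gives $\rho\ge\frac12r^2\psi'(2\alpha_i)$. Therefore
$$\alpha_i\ge\max\Big\{\frac{r^2}{4\rho},\frac r{\sqrt{8\rho}}\Big\},\qquad\text{and so}\qquad\frac{\alpha_0}m\gtrsim ad+\frac dn .$$
At the histogram $N\mathbf e_i$,
$$\mathbb E\|\mathbf Y-\mathbf p\|_2\ge\mathbb E[1-Y_i]=\frac{\alpha_0-\alpha_i}{m+\alpha_0}\ge\frac{\alpha_0}{2(m+\alpha_0)}\gtrsim\min\Big\{1,\ ad+\frac dn\Big\}.$$
The remaining term $\min\{1,m^{-1/2}\}$ comes from Theorem 3. ∎
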